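\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[proposition]
\numberwithin{equation}{section}
\newcommand{\J}{\mathbf{J}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of Identification of Peer Effects in Panel Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the null-space criterion of Miraldo, Propper and Rose for identifying a peer effect that acts through latent individual effects. A single identity yields sufficiency, necessity and the whole identified set, for any network and with correlated effects. The criterion is exact when identification is required at every value of the peer effect. When the criterion fails, at most one value remains recoverable, and an example shows that such a value can exist. We also correct the associated rank condition for generic identification.

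\medskip\noindent\textbf{Key words:} Peer effects, fixed effects, identified set, bilinear models
\end{abstract}

\section{Introduction}

This paper gives a simpler proof of the main result of \citet[Proposition 1]{mpr}, henceforth MPR. In their model, a person's outcome depends on her own fixed effect, on that of her group and, with coefficient $\rho$, on those of her peers. Their result is that $\rho$ is identified exactly when the vector of mean individual effects cannot be assembled from the two halves of a null vector of a known matrix.

Our proof rests on one observation. Once a candidate value $r$ of the peer effect is fixed, the model is linear, so the mean outcomes that it can produce form a subspace. The true mean outcome is a point of this subspace plus $\rho-r$ times the vector of exposure to peers. Hence \emph{a false value $r$ fits the data if and only if its subspace contains the exposure vector}. Written out, this is the condition of MPR.

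The original argument is itself brief, so we spell out what is saved. MPR introduce a second parameter vector, form a null vector from the differences of the individual effects and of their products with the peer effects, eliminate the second set of individual effects, and argue by contradiction. This gives sufficiency, and necessity is then asserted without a separate argument. We need no second set of individual effects, no elimination and no contradiction. Every step is an equivalence, so one chain proves both directions. It uses no lemma and no outside result.

The chain also gives the identified set, and so settles a point of interpretation. If `identified' means recoverable whatever the true $\rho$ may be, the theorem is correct as printed, and we prove it with no added assumption. If it means recoverable at one given true value, sufficiency still holds, but necessity can fail at a single value of $\rho$. We say exactly when this happens and give an example. The same network shows that MPR's rank threshold for generic identification must be raised by one.

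\subsection{Related Literature}

Identification of peer effects from cross-sections of groups is studied by \citet{manski} and, for networks, by \citet{bdf}. The panel model considered here combines the two-way fixed effects of \citet{akm} with the spillovers through fixed effects of \citet{afgk}. \citet{hs} and \citet{hss} develop estimation and inference for models of this type.

A second literature concerns bilinear inverse problems. There one commonly treats products of unknowns as new unknowns and examines the null-space of the resulting linear map \citep{cm}, and obtains generic uniqueness by counting dimensions \citep{kk}. MPR's proof can be read as an instance of the first idea, and our Corollary \ref{generic} is an elementary instance of the second.

The closest work is MPR, to whom the model as stated here, the criterion and Corollary \ref{rowsum} are due. We know of no proof of the criterion besides theirs. The device that we use, fixing the nonlinear parameter and working with the span of the remaining regressors, is classical. It is the basis of separable least squares \citep{gp} and of concentrating out fixed effects, as in \citet{afgk}. In a different network model, \citet[Assumption 4]{nx} obtain identification by assuming that the true peer term lies outside the column space of every false candidate. We claim no novelty for the device. Our contribution is to show that it proves MPR's theorem at once, and to determine the exact scope of that theorem.

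Section \ref{model} sets up the model. Section \ref{ident} states the result, draws three corollaries and works through two examples. Section \ref{con} concludes. The Appendix contains the proof, which does not depend on the corollaries or the examples.

\subsection{Notation}

We write $[\mathbf{A},\mathbf{B}]$ for two matrices placed side by side and $\col(\mathbf{A})$ for the column space of $\mathbf{A}$. The identity matrix of order $n$ is $\mathbf{I}_n$, and $\iota_n$ is a column of $n$ ones.

\section{Model}\label{model}

There are $N$ individuals, $M$ groups and $T$ periods. Each individual belongs to one group in each period, and no group is always empty. Interactions in period $t$ are described by an arbitrary real $N\times N$ matrix $\G_t$. With outcomes $y_{it}$ stacked period by period into $\y\in\mathbb{R}^{NT}$, the model of MPR is
\[
\y=(\J+\rho\G)\alpha+\D\gamma+\epsilon .
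\]
Here $\J$ stacks $T$ copies of $\mathbf{I}_N$, $\G$ stacks $\G_1,\dots,\G_T$, and the columns of $\D$ are the indicators of groups $1,\dots,M-1$. The effect of group $M$ is set to zero. As in MPR, $\G$ and $\D$ are known and fixed, and the only restriction used is
\begin{align}
\E[\y]=(\J+\rho\G)\mu^\alpha+\D\mu^\gamma. \label{mean}
\end{align}
The unknowns $\rho\in\mathbb{R}$, $\mu^\alpha=\E[\alpha]\in\mathbb{R}^N$ and $\mu^\gamma=\E[\gamma]\in\mathbb{R}^{M-1}$ are unconstrained. The vector of exposure to peers is $\G\mu^\alpha$.

\section{Identification}\label{ident}

The mean outcomes attainable with peer effect $r$ form the subspace $\cS_r=\col([\J+r\G,\D])$. The \emph{identified set} is therefore
\[
\cI=\{r\in\mathbb{R}:\E[\y]\in\cS_r\}.
\]
Given $\mu^\alpha$ and $\mu^\gamma$, we call a true value $\rho$ \emph{recoverable} if $\cI=\{\rho\}$. We say that $\rho$ is \emph{identified} if every true value is recoverable.

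Let $\W=\mathbf{I}_{NT}-\D(\D'\D)^{-1}\D'$, whose null-space is $\col(\D)$. MPR's criterion asks whether there are $\vv_1,\vv_2\in\mathbb{R}^N$ and scalars $\delta_1,\delta_2$ with
\begin{align}
\W\J\vv_1+\W\G\vv_2=\mathbf{0},\qquad \delta_1\vv_1+\delta_2\vv_2=\mu^\alpha,\qquad \delta_2\neq0. \label{crit}
\end{align}
Let $\cR$ be the set of values taken by $-\delta_1/\delta_2$ over all solutions of \eqref{crit}. It does not depend on $\rho$ or $\mu^\gamma$.

\begin{proposition}\label{main}
The identified set is $\cI=\{\rho\}\cup\cR$. In particular, $\rho$ is identified if and only if \eqref{crit} has no solution.
\end{proposition}

\noindent The second sentence is MPR's theorem. The first is sharper, because it decides recoverability at each true value separately. If $\cR$ is empty, all values are recoverable. If $\cR$ has two or more points, none is. If $\cR$ is a single point, that point is the only recoverable value.

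The proof also shows that, for every real $r$,
\begin{align}
r\in\cR\iff\G\mu^\alpha\in\cS_r. \label{span}
\end{align}
This explains the last case. The derivative of \eqref{mean} with respect to $\rho$ is $\G\mu^\alpha$, and the derivatives with respect to the other parameters span $\cS_\rho$. So $\rho\in\cR$ signals a failure of the first-order rank condition, which need not produce a second value that fits the data (compare \citealp{sargan}).

We next turn to conditions on ranks. The first is Corollary 1.1 of MPR.

\begin{corollary}\label{rowsum}
Suppose that $\G\iota_N=\iota_{NT}$ and $\rank([\J,\G,\D])=2N+M-2$. Then $\rho$ is identified whenever the entries of $\mu^\alpha$ are not all equal.
\end{corollary}

\noindent Indeed, $\rank([\W\J,\W\G])=\rank([\J,\G,\D])-(M-1)=2N-1$, so the null-space of $[\W\J,\W\G]$ is spanned by $(\iota_N',-\iota_N')'$. Any solution of \eqref{crit} then makes $\mu^\alpha$ a multiple of $\iota_N$.

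\begin{corollary}\label{generic}
If $\rank([\W\J,\W\G])\geq N+2$, then $\rho$ is identified for Lebesgue almost every $\mu^\alpha\in\mathbb{R}^N$.
\end{corollary}

\noindent To see this, let $\mathcal{K}$ be the null-space of $[\W\J,\W\G]$, of dimension at most $N-2$. If \eqref{crit} is solvable, rescaling the null vector by $\delta_2$ shows that $\mu^\alpha$ is in the image of the map $(r,\vv_1,\vv_2)\mapsto\vv_2-r\vv_1$ on $\mathbb{R}\times\mathcal{K}$. This is a smooth map into $\mathbb{R}^N$ from a vector space of dimension less than $N$, so its image has measure zero.

Corollary 1.2 of MPR has $N+1$ in place of $N+2$. Their count omits the dimension contributed by $r$, and Example 2 below shows that $N+1$ is not enough. The ranks that they report for their surgeon data are all at least $2361$, with $N=1363$, and so meet the corrected threshold.

Our last corollary concerns the linear-in-means network, in which $\G_t$ replaces each entry of a vector by the average over that individual's group in period $t$.

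\begin{corollary}\label{lim}
For the linear-in-means network, a given true value of $\rho$ is recoverable if and only if \eqref{crit} has no solution.
\end{corollary}

\noindent We need only check that $\cR$ is not a single point. If $r\in\cR$, then \eqref{span} gives $\G\mu^\alpha=\J\uu+r\G\uu+\D\mathbf{h}$ for some $\uu$ and $\mathbf{h}$. Every term other than $\J\uu$ is constant within group-period cells. Hence so is $\J\uu$, which means that $\G\uu=\J\uu$. For every $s\neq-1$ it follows that $\G\mu^\alpha=\frac{1+r}{1+s}(\J+s\G)\uu+\D\mathbf{h}$, and so $s\in\cR$.

For other networks $\cR$ can be a single point. The next two examples share one mobility pattern, with $N=3$ and $M=T=2$.

\bigskip
\noindent\textbf{Example 1: An exceptional value.} All three individuals start in group 2. The peer of individual one is individual three, the peer of individual two is individual one, and individual three is linked only to herself. In the second period individual three leaves for group 1, and individual one takes individual two as her new peer. Thus $\D=(0,0,0,0,0,1)'$ and
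\[
\G_1=\begin{pmatrix}0&0&1\\1&0&0\\0&0&1\end{pmatrix},\qquad
\G_2=\begin{pmatrix}0&1&0\\1&0&0\\0&0&1\end{pmatrix}.
\]
Rows sum to one and no link crosses groups. (MPR's model permits self-links.) Put $a=\mu^\alpha_1-\mu^\alpha_3$, $b=\mu^\alpha_2-\mu^\alpha_3$ and $c=(1+\rho)\mu^\alpha_3$. Then \eqref{mean} reads
\[
\begin{array}{lll}
\E[y_{11}]=c+a, & \E[y_{21}]=c+b+\rho a, & \E[y_{31}]=c,\\[2pt]
\E[y_{12}]=c+a+\rho b,\quad & \E[y_{22}]=c+b+\rho a,\quad & \E[y_{32}]=c+\mu^\gamma_1.
\end{array}
\]
The means determine $a$, $b+\rho a$ and $\rho b$. All parameter vectors with the same means therefore share the polynomial
\begin{align}
ar^2-(b+\rho a)r+\rho b=(r-\rho)(ar-b), \label{quad}
\end{align}
and so every element of $\cI$ is one of its roots.

Take $\mu^\alpha=(2,1,0)'$. The vectors $\vv_1=(0,-1,0)'$ and $\vv_2=(1,0,0)'$ satisfy $\vv_1+\G_t\vv_2=\mathbf{0}$ in both periods, and $\mu^\alpha=-\vv_1+2\vv_2$. So \eqref{crit} has a solution. Yet if $\rho=1/2$, then \eqref{quad} is $2(r-1/2)^2$ and $\cI=\{1/2\}$. The necessity half of MPR's theorem thus cannot be read as a claim about each true value separately.

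\bigskip
\noindent\textbf{Example 2: Rank $N+1$ without generic identification.} Keep the same pattern. Since $\W$ only sets the last coordinate to zero, the first equation of \eqref{crit} says that $\vv_1=-\G_1\vv_2$ and that the last two entries of $\vv_2$ agree. Its solutions are
\[
\vv_1=-(k,\ell,k)',\qquad \vv_2=(\ell,k,k)',\qquad k,\ell\in\mathbb{R}.
\]
Hence $\rank([\W\J,\W\G])=4=N+1$. Suppose that $a\neq0$ and $a+b\neq0$. Choosing $r=b/a$, $k=\mu^\alpha_3/(1+r)$ and $\ell=k+a$ gives $\vv_2-r\vv_1=\mu^\alpha$, so $b/a\in\cR$. By Proposition \ref{main} and \eqref{quad},
\[
\cI=\{\rho,\;b/a\}.
\]
Whatever the true $\rho$, this set has two points for almost every $\mu^\alpha$. For instance, $\rho=1/2$ with $\mu^\alpha=(4,1,0)'$ and $\rho=1/4$ with $\mu^\alpha=(4,2,0)'$ both give $\E[\y]=(4,3,0,9/2,3,\mu^\gamma_1)'$. The threshold in Corollary \ref{generic} therefore cannot be lowered.

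\subsection{Time-varying Correlated Effects}

The only property of the design used to prove Proposition \ref{main} is that $\W$ has null-space $\col(\D)$. The proposition and Corollary \ref{generic} therefore remain true when $\D$ contains group-period indicators or observed covariates and $\W$ is the corresponding annihilator. They also hold for unbalanced panels. When $\G$ and $\D$ are random, they apply to the conditional mean at each realization.

\section{Conclusion}\label{con}

A false peer effect fits the mean outcomes precisely when the linear model that it defines can reproduce the true exposure to peers. This fact proves both halves of the criterion of Miraldo, Propper and Rose. It also gives a meaning to the scalars in that criterion: apart from the true value, the ratios $-\delta_1/\delta_2$ are exactly the peer effects that the mean restriction cannot exclude.

\section*{Appendix}

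\noindent\textbf{Proof of Proposition \ref{main}}

\medskip\noindent By \eqref{mean}, for every real $r$,
\[
\E[\y]=\underbrace{(\J+r\G)\mu^\alpha+\D\mu^\gamma}_{\in\,\cS_r}+(\rho-r)\G\mu^\alpha .
\]
Hence, for $r\neq\rho$,
\begin{align*}
r\in\cI&\iff\G\mu^\alpha\in\cS_r\\
&\iff\W\J\vv_1+\W\G(\mu^\alpha+r\vv_1)=\mathbf{0}\ \text{ for some }\vv_1\\
&\iff r\in\cR .
\end{align*}
In the second equivalence, both sides say that $\G\mu^\alpha+(\J+r\G)\vv_1\in\col(\D)$ for some $\vv_1$. In the third, rescaling $(\vv_1,\vv_2)$ by $\delta_2$ lets us take $(\delta_1,\delta_2)=(-r,1)$ in \eqref{crit}, that is, $\vv_2=\mu^\alpha+r\vv_1$. These two steps do not use $r\neq\rho$, so they also give \eqref{span}.

Since $\rho\in\cI$, we have $\cI=\{\rho\}\cup\cR$. As $\cR$ does not depend on $\rho$, this equals $\{\rho\}$ for every $\rho$ if and only if $\cR$ is empty, that is, if and only if \eqref{crit} has no solution. \hfill$\square$

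\end{document}
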